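# Robust Λ-quantiles and the number of assets in an optimal portfolio

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many assets are needed to minimize the worst-case Λ-quantile of a portfolio when the marginal distributions are known, possibly different, and the dependence structure is unknown. For quantiles, one asset is enough. For the Λ-quantile defined by the last crossing, we find that the answer is one, two or unbounded, according as Λ has one, two or at least three levels. With three levels, every portfolio with positive weights is the unique optimum for some marginals. Nevertheless, few assets are always nearly enough. With $k$ levels, $k$ assets reach the optimal value if the admissible tail probabilities are doubled, and no smaller factor works for all $k$. With the factor $1+\varepsilon$, a number of assets independent of the market suffices, even for infinitely many levels. For marginals with monotone tail densities, $k$ assets suffice without relaxation.

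**Key-words:** Λ-quantiles; Extremal distributions; Dependence uncertainty; Risk aggregation; Portfolio selection; Diversification.

## 1 Introduction

An investor who knows the marginal distributions of the assets, but nothing about their dependence, may evaluate each portfolio under its least favorable dependence structure. A recurring finding is that such an investor does not diversify. Concentration in one asset was obtained in Pflug and Pohl (2018) for subadditive, positively homogeneous and comonotonic-additive risk measures. For quantiles and identical marginals with a monotone density, Chen et al. (2022) showed that diversification increases the worst-case risk. Recently, Liu and Liu (2026) treated different marginals and obtained single-asset optima for quantiles, Range Value-at-Risk and the standard deviation, under monotone-density or location-scale assumptions.

The Λ-quantiles of Frittelli et al. (2014) let the confidence level depend on the size of the loss. Among the four versions in Bellini and Peri (2022), we focus on
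$$\tilde q^-_\Lambda(F)=\sup\{x\in\mathbb R:F(x)<\Lambda(x)\}.$$
Han and Liu (2024) showed that, for every Λ, the worst case of this version is its value at the extremal distribution. In their Section 4.3, they deduced that a single asset is again optimal when the marginals are identical and have a monotone tail density.

In this paper, we ask how many assets are needed when the marginals differ. The extremal distribution of a sum of three or more risks has no general closed form, so our main results do not rely on computing it.

In Section 2, we define the number of levels of an arbitrary Λ and prove two lemmas on couplings. In Section 3, we give the complete answer. Two assets suffice for a two-level Λ, whatever the marginals. This suggests that $k$ assets suffice for $k$ levels, but no bound exists for any Λ with three or more levels.

In Section 4, we recover bounds in two ways. For arbitrary marginals, we relax the tail probabilities and obtain bounds that do not depend on the size of the market. For monotone tail densities, we obtain the sharp bound $k$ by extending the argument of Liu and Liu (2026). Section 5 concludes.

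## 2 Notation and preliminaries

Let $F_1,\dots,F_n$ be the loss distributions of $n$ assets. A *coupling* is a random vector $X$ with these marginals. A portfolio is a point of $\Delta_n=\{w\in\mathbb R^n_+:\sum_iw_i=1\}$, and $\|w\|_0$ is its number of nonzero entries. Throughout, $\Lambda:\mathbb R\to[\alpha^-,\alpha^+]$ with $0<\alpha^-\le\alpha^+<1$. Monotonicity is meant in the non-strict sense.

Let $q^-_\alpha$ and $q^+_\alpha$ be the left and right quantiles. For $w\in\mathbb R^n_+$ and $\alpha\in(0,1)$, define
$$T_w(x)=\sup_X\mathbb P(w^\top X>x),\qquad V_\alpha(w)=\sup_Xq^-_\alpha(w^\top X),\qquad R_\Lambda(w)=\sup_X\tilde q^-_\Lambda(w^\top X),$$
where the suprema run over all couplings. Thus $1-T_w$ is the extremal distribution of the portfolio loss, and
$$V_\alpha(w)\le x\iff T_w(x)\le1-\alpha.\tag{1}$$
By Fatou's lemma, $T_w(x)$ is lower semicontinuous in $(w,x)$. Comonotonicity and the union bound give
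$$\sum_iw_iF_i^{-1}(\alpha)\le V_\alpha(w)\le\sum_iw_iF_i^{-1}\big(1-(1-\alpha)/n\big).\tag{2}$$
A portfolio is *optimal* if it minimizes $R_\Lambda$ over $\Delta_n$.

**Definition 1.** For $z\in\mathbb R$, let
$$\Lambda_z(x)=\inf_{y>x}\ \sup_{z<t\le y}\Lambda(t),\qquad x\ge z.$$
The *number of levels* $k(\Lambda)$ is the supremum over $z$ of the number of values taken by $\Lambda_z$.

The function $\Lambda_z$ is the smallest increasing right-continuous function on $[z,\infty)$ that dominates Λ on $(z,\infty)$. A decreasing Λ has one level. An increasing right-continuous Λ has as many levels as values.

**Proposition 1.** *An optimal portfolio exists, and for $z\in\mathbb R$,*
$$R_\Lambda(w)\le z\iff T_w(x)\le1-\Lambda_z(x)\ \text{ for all }x\ge z.\tag{3}$$
*If $k=k(\Lambda)<\infty$, there are $z=z_1\le\dots\le z_k$ such that, with $\alpha_j=\Lambda_z(z_j)$,*
$$R_\Lambda(w)\le z\iff V_{\alpha_j}(w)\le z_j\ \text{ for }j=1,\dots,k.\tag{4}$$

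*Proof.* We have $\tilde q^-_\Lambda(F)\le z$ if and only if $F\ge\Lambda$ on $(z,\infty)$, that is, $F\ge\Lambda_z$ on $[z,\infty)$. This gives (3). Hence $R_\Lambda$ is lower semicontinuous. It lies between $V_{\alpha^-}$ and $V_{\alpha^+}$, so it attains a finite minimum on $\Delta_n$. For (4), use (1) at the left endpoints of the steps of $\Lambda_z$, repeating one if necessary. ∎

Our question is trivial for the first-crossing version $q^-_\Lambda(F)=\inf\{x:F(x)\ge\Lambda(x)\}$. A comonotonic coupling satisfies $\mathbb P(w^\top X\le x)\le\max_iF_i(x)$, so $q^-_\Lambda(w^\top X)\ge\min_iq^-_\Lambda(F_i)$ and one asset is optimal.

The *upper $p$-tail* of $F_i$ is the law of $F_i^{-1}(U)$ with $U$ uniform on $(1-p,1)$. We use two standard facts.

- **(T1)** Given an event of probability at least $p$, each $X_i$ is stochastically dominated by its upper $p$-tail. Hence, under the conditional probability and on an extended space, $X$ lies componentwise below a coupling of these tails.
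- **(T2)** Every coupling of the upper $p$-tails is the conditional law of some coupling $X$ given an event of probability $p$.

**Lemma 1.** *If the supports of $u,v\in\mathbb R^n_+$ share at most one index, then $V_\alpha(u+v)\ge V_\alpha(u)+V_\alpha(v)$.*

*Proof.* Let $a<V_\alpha(u)$ and $b<V_\alpha(v)$. By (1), we can choose $p$ with $1-\alpha<p<\min\{T_u(a),T_v(b)\}$. By (T1), the upper $p$-tails have couplings $Y$ and $Y'$ with $u^\top Y>a$ and $v^\top Y'>b$ almost surely.

If the supports share the index $l$, construct $Y$ and $Y'$ with $Y_l=Y'_l$, conditionally independent given this coordinate. Otherwise take them independent. Use the coordinates of $Y$ on the support of $u$ and those of $Y'$ elsewhere. By (T2), $T_{u+v}(a+b)\ge p>1-\alpha$, so $V_\alpha(u+v)>a+b$. ∎

The second lemma provides losses whose equally weighted sum is protected by an arithmetic obstruction. The protection disappears when the weights of the last $n-2$ losses become unequal.

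**Lemma 2.** *For integers $n\ge3$ and $K\ge1$, there are finitely supported laws $G_1,\dots,G_n$ and $\gamma\in(0,1)$ with the following properties.*

*(a) Every coupling $\xi$ of these laws satisfies $\mathbb P(\sum_i\xi_i\le0)\ge\gamma$.*

*(b) If $v\in[0,K]^n$ and $v_1=v_2=1$, some coupling satisfies $v^\top\xi\ge0$ almost surely. Unless $v_3=\dots=v_n$, it satisfies $v^\top\xi>0$ almost surely.*

*Proof.* Take positive $\pi_3,\dots,\pi_n$ that sum to one and are linearly independent over $\mathbb Q$. Let $g\le1$ be the smallest positive value of $\sum_i\pi_im_i$ over integers $|m_i|\le K$. Set $\varepsilon=g/(g+K)$ and $L=(2K)!$. Let $G_1,\dots,G_n$ be the laws of
$$\xi_1=1+Z',\qquad\xi_2=-Z,\qquad\xi_i=B_i-\pi_i\quad(i\ge3),$$
where $Z,Z'$ are uniform on $\{0,\dots,L-1\}$ and $B_i$ is Bernoulli with mean $(1-\varepsilon)\pi_i$.

(a) Under any coupling, $\sum_i\xi_i$ is an integer, is at least $1-L$, and has mean $1-\varepsilon$. Hence $1-\varepsilon\ge1-L\,\mathbb P(\sum_i\xi_i\le0)$, and we take $\gamma=\varepsilon/L$.

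(b) Let $\mu=\sum_{i\ge3}\pi_iv_i$. If $v_3,\dots,v_n$ are not all equal, set $m_i=\lceil v_i-\mu\rceil$. Then $\sum_i\pi_im_i\ge0$ and some $m_i$ is positive, so linear independence gives $\sum_i\pi_im_i\ge g$. If they are all equal, set $m_i=1$, and the same inequality holds.

Let $I=0$ with probability $\varepsilon$, and $I=i$ with probability $(1-\varepsilon)\pi_i$ for $i\ge3$. Put $B_i=\mathbf 1_{\{I=i\}}$. Define $W=-m_I$ if $I\ne0$, and $W=K$ if $I=0$. Then $|W|\le K$ and $\mathbb E[W]\le\varepsilon K-(1-\varepsilon)g=0$. Moreover,
$$1+W+\sum_{i\ge3}v_i\xi_i=\begin{cases}1-m_I+v_I-\mu,&I\ne0,\\1+K-\mu,&I=0.\end{cases}$$
This is positive in the unequal case and nonnegative in the equal case. By raising $W$ to $K$ on an independent event of suitable probability, we may assume $\mathbb E[W]=0$.

It remains to couple $Z$ and $Z'$ so that $Z'-Z$ has the law of $W$, since we can then draw $(Z,Z')$ conditionally on $Z'-Z=W$. The law of $W$ is a mixture of the point mass at zero and centered laws on pairs $\{-a,b\}$ with $1\le a,b\le K$. For the point mass, take $Z'=Z$. For a pair, cut $\{0,\dots,L-1\}$ into blocks of length $a+b$ and rotate each block by $b$. In each block, $a$ points move up by $b$ and $b$ points move down by $a$, as required. Mixing these couplings completes the proof. ∎

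The last step is a discrete counterpart of the two-point sums of uniform variables in Mao et al. (2019).

## 3 The number of assets in an optimal portfolio

We can now state our main result.

**Theorem 1.**

*(i) If $k(\Lambda)=1$, then for all $n$ and all marginals, some optimal portfolio holds one asset.*

*(ii) If $k(\Lambda)=2$, then for all $n$ and all marginals, some optimal portfolio holds at most two assets. For some marginals, two are necessary.*

*(iii) If $k(\Lambda)\ge3$, then for every $n\ge3$ and every $w^*\in\Delta_n$ with positive entries, there are finitely supported marginals for which $w^*$ is the only optimal portfolio.*

*Proof.* **Upper bounds in (i) and (ii).** Apply (4) with $z$ the optimal value, and put
$$C_j=\Big\{u\in\mathbb R^n_+:V_{\alpha_j}(u)>z_j\sum_iu_i\Big\},\qquad j=1,2,$$
with $C_2=C_1$ in case (i). A nonzero $u\in\mathbb R^n_+$ lies outside $C_1\cup C_2$ exactly when it is a multiple of an optimal portfolio. Each $C_j$ is relatively open and invariant under positive scaling. By Lemma 1, it contains the sum of any two of its elements whose supports share at most one index.

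Let $w$ be optimal with the fewest assets, and suppose $\|w\|_0\ge2$. The unit vectors $e_i$ with $w_i>0$ lie in $C_1\cup C_2$. They cannot all lie in the same $C_j$, since then $w\in C_j$. This proves (i).

In case (ii), we obtain distinct $i,l$ in the support of $w$ with $e_i\in C_1$ and $e_l\in C_2$. Suppose $\|w\|_0\ge3$. Then $C_1$ and $C_2$ cover the segment $[e_i,e_l]$, so by connectedness it contains some $u\in C_1\cap C_2$. Let $t>0$ be maximal with $v=w-tu\ge0$. The vector $v$ is nonzero and has a smaller support than $w$, so $v\in C_j$ for some $j$. Its support shares at most one index with that of $u$. Hence $w=tu+v\in C_j$, a contradiction.

**Preparation for the constructions.** Let $m=\min\{k(\Lambda),3\}\ge2$. Choose a new $z=z_1$ such that $\Lambda_z$ takes values $a_1=\Lambda_z(z)<a_2<\dots<a_m$. For $j\ge2$, pick $b_j\in(a_{j-1},a_j)$ and set $z_j=\inf\{x\ge z:\Lambda_z(x)>b_j\}$. Put $\alpha_j=\Lambda_z(z_j)$. For $j\ge2$ we have $\alpha_j\in[b_j,a_j]$, so both $(z_j)$ and $(\alpha_j)$ are strictly increasing.

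For $j\ge2$, there are $p_j\le\alpha_j$, as close to $\alpha_j$ as we wish, such that
$$\Lambda_z\le p_j\ \text{ on }[z_1,z_j),\qquad\Lambda_z>p_j\ \text{ on }(z_j,\infty).\tag{5}$$
Indeed, take $p_j=b_j$ if $\alpha_j=b_j$, and any $p_j\in[b_j,\alpha_j)$ otherwise. By translating Λ and all losses by one constant, we may assume $z_1<0<z_2$.

We shall specify finitely supported laws for $Y_i=w_i^*X_i$. With $v_i=w_i/w_i^*$, the portfolio loss is $v^\top Y$ and the budget constraint is $\sum_iw_i^*v_i=1$. Call $v$ *acceptable* if $R_\Lambda(w)\le z_1$. It suffices to make $\mathbf 1=(1,\dots,1)$ the only acceptable vector. By (3), (5) and the finiteness of the supports, an acceptable $v$ satisfies, under every coupling,
$$\mathbb P(v^\top Y\le z_1)>0,\qquad\mathbb P(v^\top Y\le z_j)>p_j\quad(j\ge2).\tag{6}$$

**Necessity in (ii).** Take $w^*=(1/2,1/2)$ and $Y_2=0$. Let $Y_1=z_1$ with probability $p_2$, and $Y_1=z_2$ otherwise. Then $\mathbf 1$ is acceptable by (3) and (5). The two conditions in (6) force $v_1\ge1$ and $v_1\le1$.

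**Case (iii).** The first two levels will give $v_1\ge1$ and $v_2\le1$. The third will turn these into equalities and fix the other weights through Lemma 2.

Apply Lemma 2 with $K\ge\max_i1/w_i^*$, and let $D$ bound all $|\xi_i|$. Choose $M$ with $Mw_i^*>D+1$ for all $i$, and put
$$c_2=Mw_2^*,\qquad c_i=2Mw_i^*\quad(i\ge3),\qquad c_1=-\sum_{i\ge2}c_i.$$
Choose $\delta>0$ with $3n\delta<\min\{\alpha_2-\alpha_1,\alpha_3-\alpha_2,1-\alpha_3\}$, and then $p_j\in(\alpha_j-\gamma\delta,\alpha_j]$ satisfying (5). By right-continuity, there is $h>0$ with
$$\Lambda_z(z_1+h)\le p_2-2n\delta,\qquad\Lambda_z(z_j+2h)\le p_j+\gamma\delta\quad(j=2,3).\tag{7}$$
In particular, $z_1+h<z_2$ and $z_2+2h<z_3$.

Let $\eta>0$ and $\xi_i\sim G_i$. The loss $Y_1$ has five states.

| State | Probability | Value of $Y_1$ |
|---|---|---|
| 1 | $p_2$ | $z_1$ |
| 2 | $n\delta$ | $z_2-\eta$ |
| 3 | $p_3-p_2-n\delta$ | $z_2+h$ |
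| 4 | $\delta$ | $z_3+\eta(c_1+\xi_1)$ |
| 5 | $1-p_3-\delta$ | $z_3+h$ |

For $i\ge2$, let $Y_i=\eta(c_i+\xi_i)$ with probability $\delta$, and call this its *high state*. Let $Y_2=\eta$ with probability $n\delta$. In all other cases, $Y_i=0$. Since $c_i+\xi_i>1$, the high state is the upper $\delta$-tail of $Y_i$.

Take $\eta$ so small that the five states are strictly ordered as listed, $\sum_{i\ge2}Y_i\le h$ always holds, $\eta<z_2$, and $\eta(2M+D)<z_3$.

*The vector $\mathbf 1$ is acceptable.* Under any coupling, $S=\sum_iY_i$ satisfies
$$\begin{aligned}
\mathbb P(S\le z_1)&\ge p_2-2n\delta,&\quad\mathbb P(S\le z_1+h)&\ge p_2,\\
\mathbb P(S\le z_2)&\ge p_2+\delta,&\mathbb P(S\le z_2+2h)&\ge p_3,\\
\mathbb P(S\le z_3)&\ge p_3+\gamma\delta,&\mathbb P(S\le z_3+2h)&=1.
\end{aligned}$$
The right column follows from $S\le Y_1+h$. The left column is obtained as follows.

- The probability that some $Y_i$ with $i\ge2$ is nonzero is at most $2n\delta$.
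- In state 2, we have $S\le z_2$ unless a high state occurs. The latter has probability at most $(n-1)\delta$.
- Given state 4, (T1) provides a coupling $\xi$ of the $G_i$ with $S\le z_3+\eta\sum_i\xi_i$, because $\sum_ic_i=0$. Now use Lemma 2(a).

Together with (5) and (7), these six bounds give $\mathbb P(S\le x)\ge\Lambda_z(x)$ for all $x\ge z_1$.

*No other vector is acceptable.* Let $v$ be acceptable, and put $t=v_1-1$ and $s=1-v_2$. Since $v^\top Y\ge v_1z_1$ and $z_1<0$, (6) gives $t\ge0$. Consequently, $v^\top Y\ge Y_1$ in states 2 to 5.

Take a coupling with $Y_2=\eta$ throughout state 2. States 3 to 5 give losses above $z_2$, so (6) requires $v_1(z_2-\eta)+v_2\eta\le z_2$. Hence $s\eta\ge t(z_2-\eta)\ge0$.

Next, take a coupling in which all high states coincide with state 4. On that state, let $\xi$ be the coupling in Lemma 2(b) for $v'=(1,1,v_3,\dots,v_n)$. State 5 gives a loss above $z_3$. Therefore (6) requires that, with positive probability,
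$$0\ge tz_3+\eta(v^\top c+v^\top\xi).$$
The budget constraint reads $\sum_{i\ge3}w_i^*(v_i-1)=sw_2^*-tw_1^*$. Using $\sum_ic_i=0$ and $-c_1\le2M(1-w_1^*)$, we get
$$v^\top c=tc_1-sMw_2^*+2M(sw_2^*-tw_1^*)\ge sMw_2^*-2Mt.$$
Also, $v^\top\xi\ge v'^\top\xi-D(s+t)$. Thus, with positive probability,
$$0\ge t\big(z_3-\eta(2M+D)\big)+\eta s(Mw_2^*-D)+\eta\,v'^\top\xi.$$
All three terms are nonnegative, and the coefficients of $t$ and $s$ are positive. Hence $t=s=0$, and Lemma 2(b) gives $v_3=\dots=v_n$. The budget constraint yields $v=\mathbf 1$. ∎

Part (i) also follows from the classical bound (2), and is included to complete the classification. Part (ii) reduces a problem with $n$ arbitrary marginals to $\binom n2$ two-asset problems, whose extremal distributions are given by Makarov (1981) and Rüschendorf (1982). Its proof still works when $C_2$ is defined by a strict linear inequality. Hence two assets also suffice to minimize a worst-case quantile under a feasible lower bound on the expected return, for arbitrary integrable marginals.

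**Example 1.** Let $\Lambda=0.8$ on $(-\infty,2)$ and $\Lambda=0.95$ on $[2,\infty)$. Suppose $X_1=-1$ with probability $0.9$, $X_1=4$ otherwise, and $X_2=0$. The two assets have risks $4$ and $0$, whereas the equally weighted portfolio has risk $-1/2$. Dilution brings the large loss down to the threshold $2$, so that only the level $0.8$ matters.

## 4 Portfolios with few assets

### 4.1 Relaxed tail probabilities

The optimum in Theorem 1(iii) owes its advantage to an event of very small probability. The next result shows that any advantage requiring very many assets must be small in this sense.

**Theorem 2.** *Let the marginals be arbitrary, $w\in\Delta_n$ and $x_1,\dots,x_k\in\mathbb R$.*

*(i) Some $u\in\Delta_n$ with $\|u\|_0\le k$ satisfies $T_u(x_j)\le2T_w(x_j)$ for all $j$.*

*(ii) For each integer $m\ge3$, some $u\in\Delta_n$ with $\|u\|_0\le k^2m^3+km$ satisfies $T_u(x_j)\le\frac{m+1}{m-2}T_w(x_j)$ for all $j$.*

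The proof uses a rounding argument of Shapley–Folkman type (Starr, 1969). The separation of large and small items in (ii) is borrowed from approximation schemes for the knapsack problem (Ibarra and Kim, 1975).

*Proof.* Discard the assets with $w_i=0$. By compactness and lower semicontinuity, it suffices to prove both statements with $T_w(x_j)$ replaced by arbitrary numbers $\tau_j>T_w(x_j)$. Thresholds with $\tau_j\ge1$ impose no restriction and may be dropped. We omit the index $j$ when working at one threshold.

By the duality theorem of Kellerer (1984), $T_w(x)$ is the infimum of $\sum_i\mathbb E[\phi_i(X_i)]$ over integrable Borel functions with $\sum_i\phi_i(y_i)\ge\mathbf 1_{\{w^\top y>x\}}$ for all $y$. Choose such functions with total expectation below $\tau$. Then $\mu=\sum_i\inf\phi_i$ lies in $[0,1)$. Replacing $\phi_i$ by $(\phi_i-\inf\phi_i)/(1-\mu)$ does not increase the total expectation. We may therefore assume $\inf\phi_i=0$, $\sum_i\mathbb E[\phi_i(X_i)]<\tau$, and
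$$\sum_i\phi_i(y_i)<1\ \Longrightarrow\ w^\top y\le x.\tag{8}$$

For a nonempty set $J$ of assets and $t>0$, let
$$\Psi_J(t)=\sup\Big\{\sum_{i\in J}w_iy_i:\sum_{i\in J}\phi_i(y_i)<t\Big\}.$$
We claim that if $b,\theta>0$ and $\Psi_J(b+\theta)<\infty$, there are $d\ge0$ and real numbers $r_i$, $i\in J$, with
$$w_iy\le r_i+d\phi_i(y)\ \text{ whenever }\phi_i(y)<\theta,\qquad\sum_{i\in J}r_i+db\le\Psi_J(b+\theta).\tag{9}$$

To prove this, let $A_i=\{(\phi_i(y),w_iy):\phi_i(y)<\theta\}$ and $A=\sum_{i\in J}\operatorname{conv}A_i$. Take $(t,s)\in A$ with $t\le b$, and write each summand as a finite convex combination. Maximize the total second coordinate over the coefficients, keeping the total first coordinate equal to $t$. This linear program has $|J|+1$ equality constraints. A basic optimal solution therefore uses one point from each $A_i$, except possibly two points from one set. Of these two, keep the one with the larger second coordinate. The total first coordinate rises by less than $\theta$, so $s\le\Psi_J(b+\theta)$.

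The convex set $A$ contains a point with $t<b$, since $\inf\phi_i=0$. Lagrange duality thus gives $d\ge0$ with $s-d(t-b)\le\Psi_J(b+\theta)$ on all of $A$. Taking $r_i=\sup\{s-dt:(t,s)\in A_i\}$ proves (9).

**Case (i).** Apply (9) to all assets with $b=\theta=1/2$. By (8), $\sum_ir_i+d/2\le x$. Define
$$E_i=\{\phi_i(X_i)<1/2\},\qquad\nu_i=\mathbb E[\phi_i(X_i)\mathbf 1_{E_i}],\qquad\beta=2\tau-\sum_i\mathbb P(E_i^c).$$
The numbers $\nu_i$ and $\beta$ do not depend on the coupling, and $0\le\sum_i\nu_i<\beta/2$. Hence $a_i=(r_i+d\nu_i/\beta)/w_i$ satisfies $w^\top a\le x$.

We show that $u\in\Delta_n$ and $u^\top a\le x$ imply $T_u(x)\le2\tau$. Otherwise, under some coupling, the event $B=\{u^\top X>x\}\cap\bigcap_iE_i$ has probability greater than $\beta$. By (9),
$$x<\mathbb E\Big[\sum_iu_i\frac{r_i+d\phi_i(X_i)}{w_i}\,\Big|\,B\Big]\le u^\top a\le x,$$
which is impossible.

We obtain one such vector $a^{(j)}$ for each threshold. Consider the linear program
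$$\min\big\{u^\top a^{(1)}:u\in\Delta_n,\ u^\top a^{(j)}\le w^\top a^{(j)}\text{ for }j=2,\dots,k\big\}.\tag{10}$$
It has $k$ constraints besides nonnegativity, and $w$ is feasible. A basic optimal solution has at most $k$ nonzero entries and satisfies $u^\top a^{(j)}\le w^\top a^{(j)}\le x_j$ for all $j$.

**Case (ii).** Put $\theta=1/m$ and $c_{ij}=\mathbb E[\phi_{ij}(X_i)]$. Let $J$ be the set of $i$ such that $c_{ij}\le\tau_j/(km^3)$ for all $j$. At most $k^2m^3$ assets lie outside $J$. If $J$ is empty, take $u=w$.

Otherwise, (8) and $\inf\phi_i=0$ show that $\Psi_J(t)<\infty$ for $t<1$. For each $j$ and $l=1,\dots,m-2$, apply (9) with $b=l\theta$ to obtain $d_{jl}$ and $r_{ijl}$. The vectors
$$\zeta_i=\big(w_i,(c_{ij})_j,(r_{ijl})_{j,l}\big),\qquad i\in J,$$
have dimension at most $km$. By Carathéodory's theorem for cones, $\sum_{i\in J}\zeta_i=\sum_{i\in J'}\lambda_i\zeta_i$ for some $\lambda_i>0$ and $J'\subseteq J$ with $|J'|\le km$. Set $u_i=w_i$ outside $J$, $u_i=\lambda_iw_i$ on $J'$, and $u_i=0$ elsewhere. Then $u\in\Delta_n$ has the stated number of assets.

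Fix a threshold and define
$$\Phi(y)=\sum_{i\notin J}\phi_i(y_i)+\sum_{i\in J'}(\lambda_i+m)\phi_i(y_i).$$
Suppose $\Phi(y)<1-2\theta$. Then $\phi_i(y_i)<\theta$ on $J'$. Let $t=\sum_{i\in J'}\lambda_i\phi_i(y_i)$ and $l=\lfloor t/\theta\rfloor+1\le m-2$. By (9),
$$\sum_{i\in J'}u_iy_i\le\sum_{i\in J}r_{il}+d_lt\le\Psi_J\big((l+1)\theta\big).$$
Moreover, $\sum_{i\notin J}\phi_i(y_i)+(l+1)\theta\le\Phi(y)+2\theta<1$. By (8), this implies $\sum_{i\notin J}w_iy_i+\Psi_J((l+1)\theta)\le x$. Hence $u^\top y\le x$. Markov's inequality now gives
$$T_u(x)\le\frac{\mathbb E[\Phi(X)]}{1-2\theta}\le\frac{\tau+m\cdot km\cdot\tau/(km^3)}{1-2/m}=\frac{m+1}{m-2}\,\tau.\qquad∎$$

Let $z^*$ be the optimal value. We call $u\in\Delta_n$ *optimal up to the factor $c$* if $T_u(x)\le c(1-\Lambda(x))$ for all $x>z^*$. The factor $1$ corresponds to optimality.

**Corollary 1.** *Let $n$ and the marginals be arbitrary.*

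*(i) Some portfolio with at most $k(\Lambda)$ assets is optimal up to the factor $2$.*

*(ii) Let $0<\varepsilon\le1$ and*
$$k=\min\Big\{k(\Lambda),\ 1+\frac{\log((1-\alpha^-)/(1-\alpha^+))}{\log(1+\varepsilon/3)}\Big\}.$$
*Some portfolio with $O(k^2\varepsilon^{-3})$ assets is optimal up to the factor $1+\varepsilon$. The implied constant is absolute.*

*Proof.* Let $w$ be optimal and $\tau=1-\Lambda_{z^*}$, so that $T_w\le\tau$ on $[z^*,\infty)$. For (i), we may assume $k(\Lambda)<\infty$ and apply Theorem 2(i) at the thresholds in (4).

For (ii), put $x_1=z^*$. Let $x_{j+1}$ be the first $x$ with $\tau(x)\le\tau(x_j)/(1+\varepsilon/3)$, or $\infty$ if there is none. At most $k$ of these points are finite. Apply Theorem 2(ii) to them with $m=\lceil2+9/\varepsilon\rceil$. For $x\in[x_j,x_{j+1})$,
$$T_u(x)\le T_u(x_j)\le(1+\varepsilon/3)\tau(x_j)\le(1+\varepsilon)\tau(x).\qquad∎$$

The next example shows that no constant below $2$ works for all $k$ in Theorem 2(i) or Corollary 1(i).

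**Example 2.** Let $N\ge4$, $n=2N$, $k=N+2$ and $0<\sigma<1/(2n)$. Put $S_j=\{j,N+j\}$ for $j\le N$, and $S_{N+1}=\{N+1,\dots,2N\}$. For $1\le j<k$, let $X_i=2j+\mathbf 1_{\{i\in S_j\}}$ with probability $\sigma^{j-1}-\sigma^j$. On the remaining mass $\sigma^{k-1}$, let $X_i=2k$, except that each of the first $N$ assets equals $2k+1$ with probability $p=\sigma^{k-1}/N$. Set
$$x_j=2j+\tfrac1N,\quad\tau_j=n\sigma^j\quad(j<k),\qquad x_k=2k+\tfrac1N-\tfrac1{N^2},\quad\tau_k=\tfrac{Np}2.$$

Let $j<k$. If $\sum_{i\in S_j}u_i\le1/N$, the union bound gives $T_u(x_j)\le\tau_j$. Otherwise, comonotonicity gives $T_u(x_j)\ge\sigma^{j-1}>2\tau_j$.

Take $w_i=1/N-1/N^2$ for $i\le N$, and $w_i=1/N^2$ for $i>N$. Its loss exceeds $x_k$ only if at least two assets equal $2k+1$. Hence $T_w(x_j)\le\tau_j$ for all $j\le k$.

Now suppose $\|u\|_0\le k$ and $T_u(x_j)\le2\tau_j$ for $j<k$. Each of the pairs $S_1,\dots,S_N$ then has weight exactly $1/N$. At most two pairs use both assets, and at most one uses only its second asset. So at least $N-3$ of $u_1,\dots,u_N$ equal $1/N$. Placing their largest losses on disjoint events, within an event where all assets are at least $2k$, gives
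$$T_u(x_k)\ge(N-3)p=(2-6/N)\tau_k.$$
For Corollary 1(i), let $1-\Lambda$ start at $\tau_1$ and drop to $\tau_j$ at $x_j$ for $j\ge2$.

### 4.2 Marginals with monotone densities

We finally return to the marginals considered in Han and Liu (2024), now allowed to differ. Theorem 2 of Blanchet et al. (2025) states that, for arbitrary marginals,
$$\sup_Xq^+_\alpha(w^\top X)\le\inf_\beta\sum_{i=1}^nw_i\int_0^1F_i^{-1}(1-\beta_i-s\beta_0)\,\mathrm ds,\tag{11}$$
where $\beta_0>0$, $\beta_i\ge0$ and $\sum_{i=0}^n\beta_i=1-\alpha$. For positive weights, equality holds if the upper $(1-\alpha)$-tails all have decreasing densities, or all have increasing densities, on their supporting intervals. As in Liu and Liu (2026), we use that the right side is an infimum of linear functions of $w$.

**Theorem 3.** *Suppose that for some $t_0\in[0,\alpha^-)$, the upper $(1-t_0)$-tails of the marginals all have decreasing densities, or all have increasing densities.*

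*(i) Some optimal portfolio holds at most $k(\Lambda)$ assets.*

*(ii) Suppose the densities are decreasing, and Λ is continuous, increasing, convex on $(-\infty,c]$ and constant on $[c,\infty)$. Then some optimal portfolio holds at most two assets.*

*Proof.* **Case (i).** We may assume $k=k(\Lambda)<\infty$. Restrict attention to the support of an optimal $w$, and use (4) with $z=z^*$. For $0<\varepsilon<\alpha^--t_0$, we have $\sup_Xq^+_{\alpha_j-\varepsilon}(w^\top X)\le V_{\alpha_j}(w)\le z_j$. A nearly optimal $\beta$ in (11) therefore gives $a^{(j)}\in\mathbb R^n$ with
$$w^\top a^{(j)}\le z_j+\varepsilon,\qquad V_{\alpha_j-\varepsilon}(u)\le u^\top a^{(j)}\ \text{ for all }u\in\Delta_n.$$
Program (10) yields a portfolio $u_\varepsilon$ with at most $k$ assets and $T_{u_\varepsilon}(z_j+\varepsilon)\le1-\alpha_j+\varepsilon$ for all $j$. By lower semicontinuity, any limit point as $\varepsilon\downarrow0$ is optimal.

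**Case (ii).** Each $F_i^{-1}$ is convex on $(t_0,1)$, so the sum in (11) is convex in $\beta$. Applying the equality case on the support of any $u\in\Delta_n$, we see that $\alpha\mapsto\sup_Xq^+_\alpha(u^\top X)$ is convex on $(t_0,1)$. Being finite, it is continuous, and hence equals $V_\alpha(u)$.

If $z^*\ge c$, then $\Lambda_{z^*}$ is constant and the argument in (i) gives one asset. Otherwise, that argument gives a portfolio $u$ with at most two assets such that $V_{\Lambda(x)}(u)\le x$ at $x=z^*$ and $x=c$. The function $x\mapsto V_{\Lambda(x)}(u)$ is convex on $[z^*,c]$ and constant beyond $c$. The inequality thus holds for all $x\ge z^*$, and $u$ is optimal by (1) and (3). ∎

Part (ii) covers a Λ that rises linearly between two confidence levels. For such a Λ, two assets suffice among any Pareto or exponential losses. For general marginals, the same Λ admits no bound, by Theorem 1(iii). The bound in part (i) is attained for every $k$, as the last example shows.

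**Example 3.** Let $n=k\ge2$ and $0<\sigma<1/k$. Define $b_{ij}>0$ by $b_{i1}+\dots+b_{ij}=2j+\mathbf 1_{\{i=j\}}$, and let
$$F_i^{-1}(1-s)=\sum_{j=1}^kb_{ij}\big(1-s/\sigma^{2j-2}\big)_+.$$
These quantile functions are convex and strictly increasing, so the densities are decreasing. With $\alpha_j=1-\sigma^{2j-1}$, (2) gives
$$(1-\sigma)(2j+w_j)\le V_{\alpha_j}(w)\le2j+w_j.$$
Put $z_j=2j+1/k$, and let Λ start at $\alpha_1$ and rise to $\alpha_j$ at $z_j$ for $j\ge2$. By (4), equal weights give risk at most $z_1$. A portfolio that omits an asset has some $w_j\ge1/(k-1)$. For small $\sigma$, it has $V_{\alpha_j}(w)>z_j$, and hence risk above $z_1$. Every optimal portfolio therefore holds all $k$ assets.

## 5 Conclusion

We have determined, for every Λ bounded away from $0$ and $1$, how many assets may be needed to minimize the worst case of $\tilde q^-_\Lambda$ under dependence uncertainty. One level needs one asset, two levels need at most two, and three levels can make any portfolio with positive weights uniquely optimal. Bounds return under monotone tail densities, or under an arbitrarily small relaxation of the tail probabilities. We do not know whether the order $k^2\varepsilon^{-3}$ in Corollary 1 can be improved.
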